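# Finite-Population Two-Sample Testing under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for locally private two-sample tests assume i.i.d. users. An A/B test instead splits a fixed population of different users at random, and asks whether the two treatments give the same outcome distribution over that population. The data are not exchangeable under this hypothesis, and without privacy a permutation test can reject it with probability near one. We show that local differential privacy (LDP) controls this failure. If $n$ out of $N$ users take part in any $\alpha$-LDP protocol, interactive or not, then every event is at most $\exp\{\frac{n}{2N}\min(\lambda,\lambda^2)\}$ times as likely as under i.i.d. sampling, where $\lambda=e^\alpha-1$. Every i.i.d. guarantee on level or power therefore transfers to arbitrary populations, at any sample size and in any dimension. The exponent is optimal up to a factor of nine, and we find its exact large-population behavior as $\alpha\to0$. We also determine the minimax rate for testing Hölder and Besov densities at every privacy level and population size. This rate has a new elbow, beyond which testing is as hard as estimation.

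## 1 Introduction

A company running an A/B test holds a list of users, assigns some of them to each of two treatments, and compares the outcomes. When outcomes are sensitive, each device can randomize its own report. Mun, Kwak and Kim (2024) proposed permutation tests for this locally private problem. They proved finite-sample validity and minimax separation rates, assuming that each arm is an i.i.d. sample.

Random assignment does not provide that assumption. Each user has her own response to each treatment, and a treatment may help some users and harm others while leaving the overall distribution unchanged. Permutation tests are exact under Fisher's *sharp null*, that nobody is affected. The two-sample hypothesis is a *weak null* in Neyman's sense: the two population distributions agree.

We ask whether the guarantees of private two-sample tests survive in the experiment that motivates them. They do, because of the privacy noise. The noise hides the difference between a fixed population and an i.i.d. sample, even when the entire population is enrolled.

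### 1.1 Related Prior Work

Kent, Berrett and Yu (2025) study private permutation tests with and without interaction, again for i.i.d. data. Ohnishi and Awan (2023) study average treatment effects under LDP. Without privacy, weak nulls are usually handled asymptotically by studentizing a particular statistic (Chung and Romano, 2013; Wu and Ding, 2021). Garg et al. (2023) show that non-identically distributed samples can make distribution testing much harder.

Classical comparisons of sampling with and without replacement concern convex functions of a sum (Hoeffding, 1963) or small sampling fractions (Diaconis and Freedman, 1980). The closest work to ours is by Han and Niles-Weed (2024). They bound the $\chi^2$ divergence between shuffled noisy observations and their i.i.d. counterpart, uniformly in the sample size. Liang and Han (2025) and Han and Niles-Weed (2026) sharpen their bounds, and Tang and Polyanskiy (2023) give an earlier alphabet-dependent one. These results use one common channel for all observations, and a $\chi^2$ bound turns an error probability $\gamma$ into $\gamma+C\sqrt\gamma$. We bound the likelihood ratio pointwise. This gives $C\gamma$, and it covers two arms, different channels and interaction.

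That likelihood ratio is a normalized permanent. For matrices with comparable entries, scaling arguments give bounds with polynomial losses (Barvinok and Samorodnitsky, 2011). The asymptotic determinantal expansion of McCullagh (2014) indicates that the loss should be bounded. We need an explicit inequality at every size, for rectangular matrices, with the correct dependence on $\alpha$ and $n/N$.

### 1.2 Techniques and Results

We write the permanent as an integral of a matching polynomial (Heilmann and Lieb, 1972; Godsil, 1981), and replace the differential operators that generate this polynomial by shifts of its argument. Removing operators one at a time from a stable polynomial follows Gurvits (2008) and Marcus, Spielman and Srivastava (2015). Here privacy keeps the roots away from the evaluation point, which makes the total error bounded.

*Summary of our contributions.*

- **Validity in every population (Theorem 3.1).** The law of any LDP transcript is at most an explicit constant times its i.i.d. law. Multiplying a permutation p-value by this constant makes it valid for the weak null, whatever the statistic.
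- **Sharpness (Theorem 3.2).** The logarithm of the constant has the optimal order for all privacy levels and sampling fractions. For a fully enrolled population, validity at level $\gamma$ breaks down at $\alpha=\log\log(1/\gamma)+O(1)$.
- **Optimal density testing (Theorem 4.1).** We find the minimax rate for every $\alpha$ and $N$, without logarithmic gaps.

| | i.i.d. users (Mun et al., 2024) | Population of $N$ users |
|---|---|---|
| Size of a permutation test | $\le\gamma$ | $\le\gamma\exp\{n\omega/(2N)\}$ |
| Density separation | $\lesssim(n_1\alpha^2)^{\frac{-2s}{4s+3d}}\vee n_1^{\frac{-2s}{4s+d}}$ | $\asymp(n_1S)^{\frac{-2s}{4s+3d}}\vee n_1^{\frac{-2s}{4s+d}}\vee N^{\frac{-s}{2s+d}}$ |

*Table 1: Guarantees in the two sampling models. Here $n_1$ is the smaller arm size, $s$ the smoothness and $d$ the dimension.*

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, and use $\vee$ and $\wedge$ for maximum and minimum. For $\alpha>0$,
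$$\lambda=e^\alpha-1,\qquad \omega=\lambda\wedge\lambda^2,\qquad S=\sinh^2(\alpha/2),\qquad K=\exp\Big(\frac{n\omega}{2N}\Big).$$
The norm $\|\cdot\|$ is Euclidean for vectors and $\mathbb L_2$ for functions. All spaces are standard Borel.

### 1.4 Outline of the Paper

Section 2 sets up the model. Section 3 treats validity and Section 4 treats minimax rates. Section 5 evaluates the constants, and the appendix contains the proofs.

## 2 Background

### 2.1 Randomized Experiments under Local Differential Privacy

A *population* is a list $\mathcal U=\{(P_{Y,i},P_{Z,i})\}_{i\in[N]}$ giving each user's outcome laws under the two treatments. Its *average laws* are
$$P_Y=\frac1N\sum_iP_{Y,i},\qquad P_Z=\frac1N\sum_iP_{Z,i}.$$
The weak null is $P_Y=P_Z$.

The experiment has $n=n_1+n_2\le N$ slots, with $n_1\le n_2$. They are filled by a uniformly random injection $\pi:[n]\to[N]$. Given $\pi$, the outcomes $X_j$ are independent, with law $P_{Y,\pi(j)}$ for $j\le n_1$ and $P_{Z,\pi(j)}$ for $j>n_1$.

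Point masses give the usual model of fixed potential outcomes. A *homogeneous* population, in which all users have the same pair of laws, gives the i.i.d. model.

**Definition 2.1 (LDP protocol).** A Markov kernel $Q$ from $x=(x_1,\dots,x_n)$ to a transcript $z$ is an $\alpha$-LDP protocol if:

1. it has a density $\prod_{j}q_j(z,x_j)$ with respect to a $\sigma$-finite measure, for measurable $q_j\ge0$;
2. $Q(E\mid x)\le e^\alpha Q(E\mid x')$ for every event $E$, whenever $x$ and $x'$ differ in one coordinate.

A product of $n$ channels is called *non-interactive*. The definition also covers shared randomness, sequential interaction, and finitely many rounds of full interaction with discrete messages. In each case, $q_j$ collects the conditional densities of the messages sent from slot $j$. Any randomness used by the curator is part of the transcript. The protocol addresses slots, and does not use identities or covariates.

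We write $\mathbb P_{\mathcal U}$ for the law of the transcript. We write $\mathbb P_{\rm iid}$ for its law when the arms are independent i.i.d. samples from $P_Y$ and $P_Z$.

### 2.2 Minimax Framework

Fix a class of protocols, a class $\mathcal P$ of pairs of laws, and a distance. Let $\rho_N^*(\gamma,\beta)$ be the infimum of all $\rho$ for which some protocol and test satisfy the following, for every population of size $N$ with $(P_Y,P_Z)\in\mathcal P$:

- the type I error is at most $\gamma$ if $P_Y=P_Z$;
- the type II error is at most $\beta$ if $P_Y$ and $P_Z$ are at distance at least $\rho$.

Restricting to homogeneous populations gives the usual rate $\rho^*_{\rm iid}(\gamma,\beta)$.

### 2.3 Permutation Testing Procedure

Suppose that all slots use the same channel, and let $T$ be any statistic of the reports. The permutation p-value $\hat p$ is the fraction of reorderings of the reports for which $T$ is at least its observed value. Under the i.i.d. null, $\mathbb P_{\rm iid}(\hat p\le\gamma)\le\gamma$. The same holds for the Monte Carlo version that counts the observed ordering.

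## 3 Validity of Two-Sample Tests in Finite Populations under LDP

### 3.1 Comparison with i.i.d. Sampling

**Theorem 3.1 (Domination by the i.i.d. experiment).** *For every $\alpha$-LDP protocol, population $\mathcal U$ and event $E$,*
$$\mathbb P_{\mathcal U}(E)\le K\,\mathbb P_{\rm iid}(E).$$
*In particular, under the weak null, every permutation p-value satisfies $\mathbb P_{\mathcal U}(\hat p\le\gamma)\le K\gamma$ for all $\gamma\in(0,1)$.*

Since $K\le e^{\omega/2}$, the bound is uniform over sample sizes, outcome spaces and statistics. It applies equally to type II errors, non-coverage probabilities and expectations of nonnegative losses. It also bounds the total variation distance between the two laws by $1-1/K\le n\omega/(2N)$.

The theorem also limits what can be detected. A level-$\gamma$ test of the sharp null has level $\gamma$ under the i.i.d. null, which is a mixture of sharp nulls. Its power is therefore at most $K\gamma$ against any treatment that preserves the population distribution, even one that changes every user's outcome.

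Central privacy would not suffice. For a fully enrolled population of fixed bits, half of them ones, the Laplace-noised sum lies within $\log N$ of $N/2$ with probability tending to one. Under i.i.d. sampling this probability tends to zero.

### 3.2 Sharpness of the Inflation Factor

Fix $\alpha>0$ and a sampling fraction $\varphi\in(0,1]$. Let $\mathcal I(\alpha,\varphi)$ be the supremum of
$$\limsup\ \mathbb P_{\mathcal U}(\hat p\le\gamma)/\gamma$$
over $\gamma\in(0,1)$ and over sequences of weak-null populations, $\alpha$-LDP channels and statistics with $N\to\infty$ and $n/N\to\varphi$.

**Theorem 3.2 (Worst-case inflation of permutation tests).**

*(a) For all $\alpha$ and $\varphi$,* $\ \varphi\omega/18\le\log\mathcal I(\alpha,\varphi)\le\varphi\omega/2$.

*(b) We also have $\frac\varphi2\tanh^2(\alpha/2)\le\log\mathcal I(\alpha,\varphi)\le\varphi\lambda^2/8$. Hence, as $\alpha\to0$,*
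$$\mathcal I(\alpha,\varphi)=1+\varphi\alpha^2/8+O(\alpha^3).$$

*(c) Let $n=N$ and $\gamma\le1/2$. If $\lambda\le\log(1/\gamma)$, every level-$\gamma$ permutation test has size at most $\sqrt\gamma$ under the weak null. If $\lambda\ge C\log(1/\gamma)$, for an absolute constant $C$, some such test has limiting size at least $1-\gamma$.*

The proof is in Appendix D and has two parts.

- **Lower bound.** The treatment flips the sign of every outcome, and users apply generalized randomized response. The two arms then agree more closely than i.i.d. samples would. The extremal test uses the *lower* tail of the U-statistic of Mun et al. This limits guarantees that hold for all statistics. It does not show that their upper-tail test is invalid.
- **Upper bound.** Parts (a) and (c) use Theorem 3.1. Part (b) evaluates the integral behind that theorem by Laplace's method.

## 4 Minimax Rates in Finite Populations under LDP

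### 4.1 Transfer of i.i.d. Rates

Applying Theorem 3.1 to both errors gives the following.

**Corollary 4.1.** *For every testing problem and every class of $\alpha$-LDP protocols,*
$$\rho^*_{\rm iid}(\gamma,\beta)\le\rho_N^*(\gamma,\beta)\le\rho^*_{\rm iid}(\gamma/K,\beta/K).$$

For example, Mun et al. (2024, Theorem 3.1) separate multinomials on $k$ categories at $\ell_2$ distance $C(\gamma,\beta)\{k^{1/4}(n_1\alpha^2)^{-1/2}\vee n_1^{-1/2}\}$. Run at level $\gamma/K$, their RAPPOR permutation test does the same for arbitrary populations, with constant $C(\gamma/K,\beta/K)$. Their density and adaptive tests transfer in the same way, as do the interactive tests of Kent et al. (2025). These rates are thus preserved whenever $n\omega/N$ is bounded.

### 4.2 Minimax Rates for Hölder and Besov Densities

We now allow arbitrary $\alpha$. Following Mun et al., let $\mathcal P$ consist of pairs of densities on $[0,1]^d$, bounded by $R$, whose difference lies in one of two balls.

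- **Hölder ball.** With $\ell=\lceil s\rceil-1$, the derivatives of orders $1,\dots,\ell$ are bounded by $R$, and those of order $\ell$ are $(s-\ell)$-Hölder with constant $R$.
- **Besov ball.** If $a_j$ is the Euclidean norm of the Haar coefficients at level $j$, then $(2^{js}a_j)_{j\ge0}$ has $\ell_q$ norm at most $R$, where $1\le q\le\infty$.

These conditions concern only the average laws. Individual users may have deterministic outcomes on the scale of any bin.

**Theorem 4.1 (Minimax rate for density testing).** *Let $R>1$, $\gamma+\beta<1$, $n_1\ge2$ and $n_1S\ge1$. For either ball, non-interactive protocols and $\mathbb L_2$ separation,*
$$\rho_N^*(\gamma,\beta)\asymp(n_1S)^{\frac{-2s}{4s+3d}}\ \vee\ n_1^{\frac{-2s}{4s+d}}\ \vee\ N^{\frac{-s}{2s+d}},$$
*with constants depending only on $s,d,R,\gamma,\beta$. The last term is a lower bound even for tests that see the raw outcomes.*

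The first two terms are the i.i.d. rate. The discrete analogue of their dependence on large $\alpha$ is due to Canonne and Lyu (2021). The third term is the cost of a finite population, and equals the rate for estimating a density from $N$ observations.

When $N\asymp n_1$, the classical testing rate $n_1^{-2s/(4s+d)}$ is never attained. Relaxing privacy helps until $e^\alpha\asymp n_1^{d/(4s+2d)}$, and from then on the rate stays at the estimation rate.

The proof is in Appendix E.

- **Lower bound.** As in Garg et al. (2023), we hide the signal in differences between users. We use the increments of stopped random walks, which keeps the average law smooth and leaves the observed law exactly null. For the i.i.d. terms we use the eigenspace method of Acharya, Canonne and Tyagi (2020) and Lam-Weil, Laurent and Loubes (2022). The prior is a Gaussian restricted to a cube, a device from discrepancy theory (Giannopoulos, 1997).
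- **Upper bound.** We bin the outcomes, apply the optimized unary encoding of Wang et al. (2017), and compare a split-sample inner product with a fixed threshold.

## 5 Numerical Results

Table 2 evaluates our bounds for a fully enrolled population. The entries come from the formulas, rounded outward, and are not simulations.

| $\alpha$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Lower bound (5) on $\mathcal I(\alpha,1)$ | 1.007 | 1.031 | 1.127 | 1.60 |
| Upper bound on $\mathcal I(\alpha,1)$ | 1.011 | 1.055 | 1.447 | 24.4 |
| Finite-sample factor $K$ | 1.042 | 1.235 | 2.362 | 24.4 |

*Table 2: Worst-case inflation of the level.*

The correction is small at high privacy. It also shrinks with the sampling fraction: at $\alpha=1$ and $n/N=0.1$, we have $K<1.09$.

## 6 Discussion

Under LDP, the i.i.d. model can stand in for a randomized experiment on any population, at a cost governed by $n\omega/N$. Several questions remain. We have not found the exact worst-case factor for fixed $\alpha$. Our model excludes covariate-dependent assignment and interference between users. Finally, the test in Theorem 4.1 uses a conservative threshold, and a permutation-calibrated test attaining that rate for large $\alpha$ would be more practical.

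## A Overview of Appendix

Appendix B proves an inequality for random injections. Appendices C, D and E prove Theorems 3.1, 3.2 and 4.1.

## B Preliminary Results

### B.1 Replacing a Derivative by a Shift

Call a polynomial in $N$ variables *admissible* if its coefficients are nonnegative and it has no zero whose coordinates all have positive imaginary part. Such a polynomial is positive on $(0,\infty)^N$. Write $\partial_w=\sum_iw_i\,\partial/\partial x_i$.

**Lemma B.1.** *Let $p$ be admissible and $w\in[0,\lambda]^N$. Then $p+\partial_wp$ is admissible. Moreover, let $t,\tau>0$, $h=\lambda/(2t)$ and $y=\tau/(1+\tau h)$. For all $x\in[t,\infty)^N$,*
$$(p+\partial_wp)(x)\le y^{-1}e^{y-1}\,p(x+\tau w).$$

*Proof.* Suppose first that all coordinates of $x$ have positive imaginary part. Then every root $\zeta_r$ of $\zeta\mapsto p(x+\zeta w)$ has negative imaginary part. So $\partial_wp(x)/p(x)=-\sum_r1/\zeta_r$ is zero or has negative imaginary part. It cannot equal $-1$, which proves admissibility.

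Now let $x\in[t,\infty)^N$. The polynomials $\zeta\mapsto p(x+\mathrm i\epsilon\mathbf 1+\zeta w)$ have no roots in the upper half-plane. Their limit as $\epsilon\downarrow0$ has real coefficients and is nonzero at $0$, so it is real-rooted by Hurwitz's theorem. It is also positive for $\zeta>-t/\lambda$. Hence
$$p(x+\zeta w)=p(x)\prod_r(1+\zeta a_r),\qquad 0<a_r\le2h.$$
Put $a=\sum_ra_r=\partial_wp(x)/p(x)$. Since $\log(1+v)\ge v/(1+v/2)$ for $v\ge0$, we have $p(x+\tau w)\ge p(x)e^{ya}$. The claim follows from $y(1+a)\le e^{y(1+a)-1}$. ∎

### B.2 An Inequality for Random Injections

**Lemma B.2.** *Let $g_1,\dots,g_n:[N]\to(0,\infty)$ satisfy $\max g_j\le e^\alpha\min g_j$, and let $\bar g_j$ be the mean of $g_j$. Put*
$$\mathcal R=\frac{\mathbb E\prod_jg_j(\pi(j))}{\prod_j\bar g_j}.$$
*(a) We have $\mathcal R\le K$.*

*(b) Along any sequence with $\alpha$ fixed, $N\to\infty$ and $n/N\to\varphi$, we have $\limsup\mathcal R\le e^{\varphi\lambda^2/8}$.*

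*Proof.* Rescale so that $g_j=1+w_j$ with $0\le w_j\le\lambda$ and $\min w_j=0$. The mean $b_j$ of $w_j$ is then at most $\lambda(1-1/N)$.

*Step 1: An integral representation.* Let $M(t)$ be the value of
$$\prod_j(1+\partial_{w_j})\,x_1\cdots x_N$$
at $x=t\mathbf 1$. For $J\subseteq[n]$, let $W_J$ be the sum of $\prod_{j\in J}w_j(\sigma(j))$ over injections $\sigma:J\to[N]$. Expanding the products gives
$$M(t)=\sum_JW_J\,t^{N-|J|},\qquad \mathbb E\prod_jg_j(\pi(j))=\sum_JW_J\frac{(N-|J|)!}{N!}.$$
Therefore
$$\mathcal R=\frac{(N/e)^N}{N!}\int_0^\infty G(t)\,dt,\qquad G(t):=\frac{e^{-t}M(t)}{(N/e)^N\prod_j(1+b_j)}.\tag{1}$$

*Step 2: A pointwise bound.* Fix $t,\xi>0$ and put
$$h=\frac{\lambda}{2t},\qquad c_j=1+\xi b_j,\qquad \tau_j=\frac1{c_j},\qquad y_j=\frac1{c_j+h}.$$
Apply Lemma B.1 once for each operator. All shifted points stay in $[t,\infty)^N$, so
$$M(t)\le\prod_jy_j^{-1}e^{y_j-1}\prod_{i=1}^N\Big(t+\sum_j\tau_jw_j(i)\Big).$$
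Bound each factor of the last product using $v\le\frac N{e\xi}e^{\xi v/N}$. Since $\xi\tau_jb_j=1-\tau_j$, we get
$$M(t)\le\Big(\frac N{e\xi}\Big)^Ne^{\xi t}\prod_j(c_j+h)\exp\Big\{-\frac h{c_j(c_j+h)}\Big\}.$$
By $e^{-v}\le1/(1+v)$, the $j$th factor is at most
$$c_j+\frac{c_jh(c_j+h-1)}{c_j(c_j+h)+h}\le c_j+h\vartheta_j,\qquad \vartheta_j:=\frac{\xi b_j+h}{1+\xi b_j+h}.$$
Thus, for all $t,\xi>0$,
$$G(t)\le e^{(\xi-1)t}\,\xi^{-N}\prod_{j=1}^n\frac{1+\xi b_j+h\vartheta_j}{1+b_j}.\tag{2}$$

*Step 3: Reduction to the maximum.* By admissibility, $M(t)=\prod_{l=1}^N(t+r_l)$ with $r_l\ge0$. Comparing coefficients gives $\sum_lr_l=N\sum_jb_j$.

Let $t_0$ maximize $G$ on $[0,\infty)$. Then $\sum_l(t_0+r_l)^{-1}\le1$, with equality if $t_0>0$. In particular $t_0\le N$. In both cases, the arithmetic–geometric mean inequality gives
$$M(t)\le M(t_0)\{1+(t-t_0)/N\}^N\qquad(t\ge0).$$
Since $\int_{-N}^\infty e^{-u}(1+u/N)^Ndu=N!\,(e/N)^N$, equation (1) yields
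$$\mathcal R\le G(t_0).$$
Jensen's inequality also gives $1\ge N/(t_0+\sum_jb_j)$, so
$$t_0\ge N-\sum_jb_j>N(1-\lambda).\tag{3}$$

*Step 4: Proof of (a).* Let $\lambda_0=\lambda\wedge1$ and $\xi=(1+\lambda_0h)^{n/N}$. Suppose that $\vartheta_j\le\lambda_0$ for all $j$. Then each fraction in (2) is at most $1+\lambda_0h$, and
$$G(t)\le e^{(\xi-1)t}\le\exp(n\lambda_0ht/N)=K.$$
If $\lambda>1$, the supposition holds for every $t>0$, so $G(t_0)\le K$ by continuity.

If $\lambda\le1$, take $t=t_0$, which is positive by (3). Then $\xi b_j+h\le b_j+2h$, and (3) gives $2h(1-\lambda)\le\lambda/N$. Therefore
$$(1-\lambda)(\xi b_j+h)\le b_j+\lambda/N\le\lambda.$$
This is equivalent to $\vartheta_j\le\lambda$, which completes the proof of (a).

*Step 5: Proof of (b).* Put
$$\theta_j=\frac{b_j}{1+b_j},\qquad \bar\theta=\frac1N\sum_j\theta_j,\qquad \nu=\frac1N\sum_j\theta_j^2.$$
Then $\bar\theta^2\le\nu\le\bar\theta\le1-e^{-\alpha}$. Pass to a subsequence attaining the limit superior along which $\bar\theta$ and $\nu$ converge. Define
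$$A(t,\xi)=(\xi-1)t-N\log\xi+\sum_j\log\{1+\theta_j(\xi-1)\}.$$
Apply (2) at $\xi$, and also at $\xi(1+h)$ with the bound $\vartheta_j\le1$. This gives
$$\log G(t)\le A(t,\xi)+\min\Big\{h\sum_j\frac{\vartheta_j}{1+\xi b_j},\ \frac{\xi\lambda}2\Big\}.\tag{4}$$
Substitute $t=N(1-\bar\theta)+u\sqrt N$ and $\xi=1-x/\sqrt N$, with $|x|\le\sqrt N/2$. Taylor expansion gives, uniformly in $u$,
$$A=-xu+(1-\nu)x^2/2+O(|x|^3/\sqrt N).$$
Taking $x=\operatorname{sign}(u)$ shows that $G\le C(\alpha)e^{-|u|}$.

For fixed $u$, take $x=u/(1-\nu)$. The first entry of the minimum in (4) is then
$$\frac{\lambda(\bar\theta-\nu)}{2(1-\bar\theta)}+o(1)\le\frac{\lambda\bar\theta}2+o(1).$$
Stirling's formula and the reverse Fatou lemma, applied to (1), give
$$\limsup\mathcal R\le\lim\sqrt{1-\nu}\;e^{\lambda\bar\theta/2}\le\lim e^{(\lambda\bar\theta-\nu)/2}.$$
Finally, $\lambda\bar\theta-\nu=N^{-1}\sum_j\theta_j(\lambda-\theta_j)\le n\lambda^2/(4N)$. ∎

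## C Proof of Theorem 3.1

Let $g_j(z,i)$ be the integral of $q_j(z,\cdot)$ against $P_{Y,i}$ if $j\le n_1$, and against $P_{Z,i}$ otherwise. For each $(i_1,\dots,i_n)\in[N]^n$, the product $\prod_jg_j(z,i_j)$ is a probability density in $z$.

Integrating condition 2 of Definition 2.1 shows that changing one index changes this density by a factor of at most $e^\alpha$, almost everywhere. There are finitely many such constraints. So outside one null set they all hold, and all the products are finite.

Fix $z$ outside this set. The densities of $\mathbb P_{\mathcal U}$ and $\mathbb P_{\rm iid}$ at $z$ are
$$\mathbb E\prod_jg_j(z,\pi(j))\qquad\text{and}\qquad\prod_j\frac1N\sum_ig_j(z,i).$$
If some $g_j(z,\cdot)$ vanishes identically, both are zero. Otherwise, fix $j$, choose the other indices so that their factors are positive, and cancel those factors. This gives $g_j(z,i)\le e^\alpha g_j(z,i')$ for all $i,i'$. By Lemma B.2(a), the ratio of the two densities is at most $K$. Integrating over $E$ finishes the proof. ∎

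## D Proof of Theorem 3.2

### D.1 Upper Bound

Theorem 3.1 gives the upper bound in (a). It also gives the first claim in (c), since $K\le e^{\lambda/2}$. Lemma B.2(b) holds along every sequence, so it bounds the supremum of $\mathcal R$ over the functions $g_j$. Using it in Appendix C gives the upper bound in (b).

### D.2 Lower Bound

*Step 1: Construction.* Let $k=2m$ divide $N$, take the outcomes $\{\pm1,\dots,\pm m\}$, and let $n_1=n_2$. For each outcome $a$, there are $N/k$ users of type $a$. They have outcome $a$ in the first arm and $-a$ in the second. Both average laws are uniform, so the weak null holds.

Each user reports the truth with probability $\sigma=\lambda/(\lambda+k)$, and a uniform symbol otherwise. This channel is $\alpha$-LDP. Let $A_Y,A_Z\in\mathbb R^k$ count the reports in the two arms, and put
$$D=\sqrt{k/n}\,(A_Y-A_Z),\qquad T=-\|D\|^2.$$
Given the pooled reports, the U-statistic of Mun et al. is an increasing affine function of $\|D\|^2$.

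*Step 2: Limit laws.* Let $\Pi_-$ project onto the vectors that are odd in $a$, and let $\Pi_+$ project onto the even vectors with sum zero. Their ranks are $m$ and $m-1$. Put $\Pi=\Pi_-+\Pi_+$. If $C_Y,C_Z$ count the types in the two arms, then
$$\mathbb E[D\mid\pi]=\sigma\sqrt{k/n}\,\{\Pi_-(C_Y+C_Z)+\Pi_+(C_Y-C_Z)\}.$$

Apply the multivariate hypergeometric central limit theorem, first to enrollment and then conditionally to the split into arms. It shows that $\sqrt{k/n}\,\Pi(C_Y+C_Z)$ and $\sqrt{k/n}\,(C_Y-C_Z)$ converge to independent centered Gaussians, with covariances $(1-\varphi)\Pi$ and $\Pi$.

Given $\pi$, the reports are independent and bounded, and the type frequencies in each arm converge in probability to uniform. Lindeberg's theorem gives the conditional limit $\mathcal N(0,(1-\sigma^2)\Pi)$ for $D-\mathbb E[D\mid\pi]$. Hence
$$D\Rightarrow\mathcal N(0,\ \Pi-\varphi\sigma^2\Pi_-).$$

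The pooled report frequencies also converge to uniform. By the hypergeometric limit again, the permutation law of $D$ converges in probability to $\mathcal N(0,\Pi)$. So $\hat p=F(\|D\|^2)+o_P(1)$, where $F$ is the $\chi^2_{k-1}$ distribution function. Therefore
$$\mathbb P_{\mathcal U}(\hat p\le\gamma)\to\mathbb P\{W\le F^{-1}(\gamma)\},\qquad W=(1-\varphi\sigma^2)\chi^2_m+\chi^2_{m-1},$$
where the two summands are independent.

*Step 3: Parts (a) and (b).* As $\gamma\to0$, this limit divided by $\gamma$ tends to the ratio of the two Gaussian densities at the origin. Thus, for every $m\ge1$,
$$\mathcal I(\alpha,\varphi)\ge(1-\varphi\sigma^2)^{-m/2}\ge\exp(\varphi m\sigma^2/2).\tag{5}$$
For $m=1$ we have $\sigma=\tanh(\alpha/2)$. This proves (b). It also proves (a) when $\lambda\le1$, because then $\sigma\ge\lambda/3$.

For $\lambda>1$, take $m=\lceil\lambda/2\rceil$. Then $x=k/\lambda\in[1,2]$, $\sigma\ge1/3$, and
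$$\frac{m\sigma^2}2=\frac{\lambda x}{4(1+x)^2}\ge\frac\lambda{18}.$$

*Step 4: Part (c).* Keep this $m$, and put $\varphi=1$ and $L=\log(1/\gamma)$. We use Lemma 1 of Laurent and Massart (2000). For a sum of at most $k$ independent $\chi^2_1$ variables with weights in $[0,1]$, it bounds by $e^{-L}$ the probability of a downward deviation of $2\sqrt{kL}$ from the mean, and likewise of an upward deviation of $2\sqrt{kL}+2L$.

It follows that $F^{-1}(\gamma)\ge k-1-2\sqrt{kL}$. Also, with probability at least $1-\gamma$,
$$W\le k-1-m/9+2\sqrt{kL}+2L.$$
If $\lambda\ge5400L$, then $m\ge2700L$, and so $m/9\ge4\sqrt{kL}+2L$. This proves (c). ∎

## E Proof of Theorem 4.1

Define
$$\kappa_*=(n_1S)^{\frac2{4s+3d}}\wedge n_1^{\frac2{4s+d}}\wedge N^{\frac1{2s+d}}\ge1,$$
so that the claimed rate is $\kappa_*^{-s}$. Let $\kappa$ be the power of two with $\kappa\le\kappa_*<2\kappa$. Partition $[0,1]^d$ into $k=\kappa^d$ equal cubes $B_c$.

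### E.1 Upper Bound

*Step 1: Mechanism and statistic.* A user with outcome in $B_c$ releases $k$ independent bits. Bit $c$ has mean $1/2$, and the others have mean $q_0=1/(e^\alpha+1)$. Likelihood ratios are at most $(1-q_0)/q_0=e^\alpha$.

Subtract $q_0$ from each bit and divide by $1/2-q_0$. The result is $V=e_c+\zeta$, where $e_c$ is a standard basis vector. Given the outcome, $\zeta$ has independent centered coordinates, with variance $1+1/S$ at $c$ and $1/S$ elsewhere.

Let $m=\lfloor n_1/2\rfloor$, and take two disjoint blocks of $m$ slots in each arm. For $l=1,2$, let $D_l$ be the mean of $V$ over the $l$th block of the first arm, minus its mean over the $l$th block of the second. The statistic is $T=\langle D_1,D_2\rangle$.

Let $\delta_i$ be the difference between user $i$'s two vectors of bin probabilities, so $\|\delta_i\|^2\le2$. Put
$$\Delta=\frac1N\sum_i\delta_i,\qquad v=\frac1S+\frac Rk,\qquad r=\frac{\sqrt k\,v}m+\frac1N.$$

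*Step 2: Moments.* Suppose a block is drawn from users whose average bin probabilities are at most $2R/k$. For fixed $x$, each slot has $\operatorname{Var}\langle x,V\rangle\le4v\|x\|^2$. Covariances between slots of the block are nonpositive, because sampling is without replacement. Hence
$$\operatorname{Var}\langle x,D_1\rangle\le16v\|x\|^2/m.\tag{6}$$

Let $\mathcal F$ record the users and reports in the two blocks forming $D_1$. At least $N/2$ users remain, so (6) also holds for $D_2$ given $\mathcal F$. Moreover, $\mathbb E[D_2\mid\mathcal F]=\Delta-\Gamma$, where
$$\Gamma=\frac1{N-2m}\sum_{i\text{ used in }D_1}(\delta_i-\Delta),\qquad \mathbb E\|\Gamma\|^2\le\frac{16m}{N^2}.$$
Decompose
$$T-\|\Delta\|^2=\langle D_1-\Delta,\Delta\rangle+\langle D_1,D_2-\Delta+\Gamma\rangle-\langle D_1,\Gamma\rangle.$$
By (6), the first two terms have second moments at most
$$\frac{16v}m\|\Delta\|^2\qquad\text{and}\qquad\frac{16v}m\Big(\|\Delta\|^2+\frac{16kv}m\Big).$$

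For the third term, write $D_1=D_1^0+\bar\zeta$, where $D_1^0$ is computed without noise. We have $\mathbb E\|D_1^0\|^2\le\|\Delta\|^2+4/m$. By Cauchy–Schwarz,
$$\mathbb E|\langle D_1^0,\Gamma\rangle|\le(4\sqrt m\,\|\Delta\|+8)/N.$$
Given the users and their outcomes, $\bar\zeta$ is centered with covariance at most $2(1+v)I/m$. So $\mathbb E\langle\bar\zeta,\Gamma\rangle^2\le32(1+v)/N^2$.

Since $m\le N$, these bounds combine to give, for an absolute constant $C_0$,
$$\mathbb E\big|T-\|\Delta\|^2\big|\le C_0(\|\Delta\|\sqrt r+r).$$

*Step 3: Error control.* Reject when $T>C_0r/\gamma$. By Markov's inequality, the type I error is at most $\gamma$, and the type II error is at most $\beta$ once $\|\Delta\|^2\ge C(\gamma,\beta)\,r$.

The bin-averaged version of $f_Y-f_Z$ has norm $\sqrt k\,\|\Delta\|$. For both balls,
$$\sqrt k\,\|\Delta\|\ge c_1\|f_Y-f_Z\|-c_2\kappa^{-s},$$
with positive constants depending on $s,d,R$. For the Hölder ball this is Lemma 7.2 of Arias-Castro, Pelletier and Saligrama (2018). For the Besov ball it follows from Parseval's identity, since the omitted levels have squared norm at most $R^2\kappa^{-2s}/(1-4^{-s})$.

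By the choice of $\kappa$,
$$kr\lesssim\frac{k^{3/2}}{n_1S}+\frac{\sqrt k}{n_1}+\frac kN\le3\kappa^{-2s}.$$
A separation of $C\kappa^{-s}$ therefore suffices. ∎

### E.2 Lower Bound

Let $\epsilon=(1-\gamma-\beta)/3$. It suffices to find a prior on populations with two properties:

- with probability at least $1-\epsilon$, the average laws lie in $\mathcal P$ and are at distance at least $c\kappa^{-s}$;
- the mixture law of the transcript is within $\epsilon$ of a null law in total variation.

Every level-$\gamma$ test then has worst-case type II error at least $1-\gamma-2\epsilon>\beta$.

Fix a nonzero function $\psi$ on $[0,1]^d$ with $\int\psi=0$ and $|\psi|\le1$. For the Hölder ball, take it smooth and supported in the interior. For the Besov ball, take a Haar wavelet. Let $\psi_c$ be its copy on $B_c$, with the same height. For $\theta\in[-1,1]^k$, define
$$f_\theta=1+\eta\sum_c\theta_c\psi_c,\qquad \eta=c_0\kappa^{-s}.$$
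For a small enough constant $c_0$, the pair $(f_\theta,1)$ belongs to $\mathcal P$. Its distance is $\eta\|\psi\|\|\theta\|/\sqrt k$, so we need $\|\theta\|^2\gtrsim k$.

*Case 1: $\kappa_*=N^{1/(2s+d)}$.* Attach $u=\lfloor N/k\rfloor\ge N/(2k)$ users to each bin. Give any remaining users the uniform law in both arms.

Let $L=\lceil\sqrt{\epsilon u/8}\,\rceil$. In each bin, independently run a simple random walk for $u$ steps, frozen once it reaches $\pm L$. Assign its increments $\iota_i\in\{-1,0,1\}$ to the users of that bin. User $i$ in bin $c$ has densities
$$f_{Y,i}=k(\mathbf 1_{B_c}+a\,\iota_i\psi_c),\qquad f_{Z,i}=k\mathbf 1_{B_c},\qquad a=\frac{\eta N}{kL}.$$
Since $N\le(2\kappa)^{2s+d}$, we have $a\le4c_02^{s+d/2}/\sqrt\epsilon$. This is at most one for small $c_0$, so these are densities. The average pair is $(f_\theta,1)$, where $L\theta_c$ is the endpoint of the walk in bin $c$.

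The exit time of an unrestricted walk has mean $L^2$. If $L\ge2$, a walk therefore fails to exit within $u$ steps with probability at most $L^2/u\le\epsilon/2$. If $L=1$, it always exits. By Markov's inequality, $\|\theta\|^2\ge k/2$ with probability at least $1-\epsilon$.

Given $\pi$, the joint density of the raw outcomes is affine in each $\iota_i$. The increments are martingale differences, so every nonempty product of distinct increments has mean zero. The mixture law is thus exactly the law under the null population with all $\iota_i=0$.

This argument makes no use of privacy. Running it with $\kappa\asymp N^{1/(2s+d)}$, whichever term attains the minimum, proves the last claim of the theorem.

*Case 2: $\kappa_*$ equals one of the other two terms.* Use homogeneous populations $(f_\theta,1)$. For $j\le n_1$, let $q_j(z,x)$ be the density of channel $j$ with respect to a measure $\mu_j$, and put $\bar q_j(z)=\int q_j(z,x)\,dx$. Define the positive semidefinite matrices
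$$H_j(c,c')=\int\frac{\langle q_j(z,\cdot),\psi_c\rangle\,\langle q_j(z,\cdot),\psi_{c'}\rangle}{\bar q_j(z)}\,\mu_j(dz),\qquad H=\sum_{j\le n_1}H_j.$$

For almost every $z$, the function $q_j(z,\cdot)$ takes values almost everywhere in some interval $[b,e^\alpha b]$. Its variance under the uniform law is then at most
$$(e^\alpha b-\bar q_j)(\bar q_j-b)\le S\bar q_j^2.$$
Bessel's inequality gives $\operatorname{tr}H_j\le S/k$. Cauchy–Schwarz gives $H_j(c,c)\le1/k$, so also $\operatorname{tr}H_j\le1$. Hence the eigenvectors of $H$ with eigenvalue at most
$$\Lambda=2n_1(S\wedge k)/k^2$$
span a space $E$ of dimension at least $k/2$.

Let $g$ be a standard Gaussian vector in $E$, and let $\theta$ have the law of $g$ conditioned on the cube $\mathcal C=[-1,1]^k$. Šidák's (1967) inequality gives
$$\mathbb P(g\in\mathcal C)\ge\prod_c\mathbb P(|g_c|\le1)\ge(2/3)^k.$$
For $\delta=(\epsilon/3)^4$,
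$$\mathbb P(\|g\|^2\le\delta k)\le e^{k/2}\,\mathbb Ee^{-\|g\|^2/(2\delta)}\le(e^{1/2}\delta^{1/4})^k.$$
Dividing, we get $\mathbb P(\|\theta\|^2\le\delta k)\le\epsilon$.

For $x\in E$, Anderson's (1955) inequality states that $\mathbb P(g+x\in\mathcal C)\le\mathbb P(g\in\mathcal C)$. Completing the square then gives $\mathbb Ee^{\langle x,\theta\rangle}\le e^{\|x\|^2/2}$.

Let $\theta'$ be an independent copy of $\theta$. The $\chi^2$ divergence of the mixture from the uniform null satisfies
$$1+\chi^2=\mathbb E\prod_{j\le n_1}(1+\eta^2\theta^\top H_j\theta')\le\mathbb Ee^{\eta^2\theta^\top H\theta'}\le e^{\eta^4\Lambda^2k/2}.$$
The first inequality holds because each factor is the integral of a product of likelihood ratios, and so is nonnegative. The second uses $H\theta'\in E$ and $\|H\theta'\|^2\le\Lambda^2k$.

In the present case,
$$\frac{\eta^4\Lambda^2k}2=2c_0^4\Big(\frac{n_1^2S^2}{\kappa^{4s+3d}}\wedge\frac{n_1^2}{\kappa^{4s+d}}\Big)\le2^{4s+3d+1}c_0^4.$$
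For small $c_0$, the total variation distance is at most $\sqrt{\chi^2}/2\le\epsilon$. This completes the proof. ∎
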